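# A short proof that cooperative inference converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative inference models a teacher and a learner who reason about each other by alternately normalizing the columns and rows of a matrix. The main theorem of Wang, Paranamana and Shafto states that this process converges to a stable pair for every non-negative rectangular matrix without zero rows or columns. We prove the theorem with two applications of the triangle inequality and a telescoping sum. The proof also bounds the total distance traveled by the iterates in terms of the dimensions alone, and it extends to arbitrary priors. We close by comparing it with earlier proofs based on relative entropy and on products of stochastic matrices.

## 1 Introduction

A helpful teacher chooses examples with the learner's inference in mind, and a learner who knows this interprets them accordingly. Cooperative Inference (Yang et al., 2018) expresses this mutual reasoning as the iteration of Sinkhorn and Knopp (1967). For the model to make a prediction, the iteration must settle down. Wang, Paranamana and Shafto (2019, Theorem 12) state that it does so for every finite model, whatever the shape of the matrix and the location of its zeros.

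The same fact is known in the study of iterative proportional fitting. It has been proved there by Gietl and Reffel (2013), building on Csiszár and Tusnády (1984), and again by Brossard and Leuridan (2018) and Baradat and Ventre (2024). Our proof is more direct: it shows that the steps of the iteration have summable lengths. It uses a measure of dispersion that Brossard and Leuridan applied to products of doubly stochastic matrices.

This paper makes three contributions. (a) Section 3 shows that the change in the whole matrix during one step is bounded by the decrease in the dispersion of its marginals. The theorem follows at once, without appeal to any earlier result on matrix scaling. (b) The same section bounds the length of the trajectory independently of the entries of the initial matrix. (c) Section 4 extends both statements to arbitrary priors. Section 5 discusses earlier proofs, and Section 6 concludes.

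## 2 Overview and Background

Throughout, $\mathbf M$ is a non-negative $u\times v$ matrix with no zero row and no zero column. Its rows represent data and are indexed by $i,p$. Its columns represent concepts and are indexed by $j,q$. For a real matrix $X$ we write $\|X\|=\sum_{i,j}|x_{ij}|$.

**Definition 1** (Yang et al., 2018). Given a learner's prior $P_{L_0}$ on concepts and a teacher's prior $P_{T_0}$ on data, **cooperative inference** is the system
$$
P_L(h\mid d)\propto P_T(d\mid h)\,P_{L_0}(h),\qquad
P_T(d\mid h)\propto P_L(h\mid d)\,P_{T_0}(d).
$$

With uniform priors, the first update is *row normalization*, which divides each row by its sum. The second is *column normalization*, defined likewise. Neither changes the set of positive entries, so both can be repeated indefinitely.

**Definition 2.** **Sinkhorn (SK) iteration** on $\mathbf M$ produces the sequence $\mathbf L^1,\mathbf T^1,\mathbf L^2,\mathbf T^2,\dots$. Here $\mathbf L^1$ is the row normalization of $\mathbf M$, $\mathbf T^k$ is the column normalization of $\mathbf L^k$, and $\mathbf L^{k+1}$ is the row normalization of $\mathbf T^k$. We write $c^k$ for the vector of column sums of $\mathbf L^k$ and $r^k$ for the vector of row sums of $\mathbf T^k$. Thus
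$$
l^k_{ij}=t^k_{ij}\,c^k_j,\qquad t^k_{ij}=l^{k+1}_{ij}\,r^k_i. \tag{1}
$$

**Definition 3.** A pair $(P,Q)$ of non-negative matrices without zero rows or columns is **stable** if $Q$ is the column normalization of $P$ and $P$ is the row normalization of $Q$.

**Example 4.** For the matrix $\mathbf M=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ considered by Wang et al. (2019), induction gives
$$
\mathbf L^k=\begin{pmatrix}1-\frac1{2k}&\frac1{2k}\\[2pt]0&1\end{pmatrix},\qquad
\mathbf T^k=\begin{pmatrix}1&\frac1{2k+1}\\[2pt]0&1-\frac1{2k+1}\end{pmatrix}.
$$
One positive entry disappears in the limit, and the convergence is not geometric. Nevertheless, the step lengths $\|\mathbf L^{k+1}-\mathbf L^k\|=\frac1{k(k+1)}$ have a finite sum. We will see that the step lengths are summable for every $\mathbf M$.

## 3 Convergence of rectangular matrices

We follow the iteration by measuring how unequal its row and column sums are.

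**Definition 5.** The **dispersion** of $x\in\mathbb R^n$ is
$$
D(x)=\sum_{s=1}^n\sum_{s'=1}^n|x_s-x_{s'}|.
$$

Up to a constant factor, this is Gini's mean difference. The next proposition says that the learner's matrix can move only by reducing it.

**Proposition 6.** *Let $L$ be a non-negative $u\times v$ matrix with row sums $1$ and no zero column. Let $T$ be the column normalization of $L$, and let $L'$ be the row normalization of $T$. If $c$ is the vector of column sums of $L$ and $r$ is the vector of row sums of $T$, then*
$$
\tfrac1u\,\|L'-L\|\le D(c)-D(r).
$$

*Proof.* We have $l_{ij}=t_{ij}c_j$ and $t_{ij}=l'_{ij}r_i$, and
$$
\sum_j t_{ij}c_j=1,\qquad \sum_j t_{ij}=r_i,\qquad \sum_i t_{ij}=1. \tag{2}
$$
Put $e_{ij}=r_ic_j-1$. The first two equations in (2) give
$$
e_{ij}=\sum_q t_{iq}(c_j-c_q),\qquad\qquad r_i-r_p=\sum_j t_{pj}\,e_{ij}.
$$
Apply the triangle inequality to both identities. Sum the first over all $i,j$. Sum the second only over pairs with $p\ne i$, since the other pairs contribute nothing to $D(r)$. Because $\sum_i t_{iq}=1$ and $\sum_{p\neq i}t_{pj}=1-t_{ij}$, we obtain
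$$
\sum_{i,j}|e_{ij}|\le D(c),\qquad\qquad D(r)\le\sum_{i,j}(1-t_{ij})\,|e_{ij}|.
$$
Since $t_{ij}e_{ij}=r_i(l_{ij}-l'_{ij})$, it follows that
$$
D(c)-D(r)\ \ge\ \sum_{i,j}t_{ij}|e_{ij}|\ =\ \sum_{i,j}r_i\,|l_{ij}-l'_{ij}|. \tag{3}
$$
Finally, every $c_j$ is at most $u$, so $1=\sum_jt_{ij}c_j\le u\,r_i$ for each $i$. $\Box$

Summing this inequality along the iteration yields the main theorem.

**Theorem 7.** *For every non-negative $u\times v$ matrix $\mathbf M$ without zero rows or columns, the limits $\mathbf L=\lim_k\mathbf L^k$ and $\mathbf T=\lim_k\mathbf T^k$ exist and form a stable pair. Moreover,*
$$
\sum_{k=1}^\infty\Big(\tfrac1u\|\mathbf L^{k+1}-\mathbf L^k\|+\tfrac1v\|\mathbf T^{k+1}-\mathbf T^k\|\Big)\le D(c^1). \tag{4}
$$

*Proof.* Proposition 6, applied to $\mathbf L^k$ and to the transpose of $\mathbf T^k$, gives
$$
\tfrac1u\|\mathbf L^{k+1}-\mathbf L^k\|\le D(c^k)-D(r^k),\qquad
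\tfrac1v\|\mathbf T^{k+1}-\mathbf T^k\|\le D(r^k)-D(c^{k+1}).
$$
The right-hand sides telescope and $D\ge0$, which proves (4). Hence both sequences converge.

The rows of $\mathbf L$ and the columns of $\mathbf T$ sum to $1$. Letting $k\to\infty$ in (1) gives $l_{ij}=t_{ij}c_j$ and $t_{ij}=l_{ij}r_i$, where the $c_j$ are the column sums of $\mathbf L$ and the $r_i$ are the row sums of $\mathbf T$. So $\mathbf L$ and $\mathbf T$ have the same zero entries, and therefore neither has a zero row or column. The two equations now say that $(\mathbf L,\mathbf T)$ is stable. $\Box$

**Remark 8.** The entries of $c^1$ are non-negative and sum to $u$, so
$$
D(c^1)\le\sum_{j\ne q}(c^1_j+c^1_q)=2u(v-1).
$$
The total amount by which the two agents revise their beliefs is therefore bounded in terms of $u$ and $v$ alone, however small the positive entries of $\mathbf M$ may be.

**Example 9.** In Example 4, $D(c^k)=\frac2k$ and $D(r^k)=\frac4{2k+1}$. Only the first row of $\mathbf L^k$ moves, and $r^k_1=\frac{2k+2}{2k+1}$. Both sides of (3) equal $\frac{2}{k(2k+1)}$, so (3) is an equality at every step.

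## 4 Arbitrary priors

Let $a_i=P_{T_0}(d_i)$ and $b_j=P_{L_0}(h_j)$ be positive priors. Put $l_{ij}=a_iP_L(h_j\mid d_i)$ and $t_{ij}=b_jP_T(d_i\mid h_j)$. The two updates in Definition 1 then rescale the rows to have sums $a_i$ and the columns to have sums $b_j$, as observed by Wang et al. (2020). We call the iteration of Definition 2 with these rescalings **$(a,b)$-SK iteration**. It is the iterative proportional fitting procedure.

**Theorem 10.** *Let $a$ and $b$ be positive probability vectors, with smallest entries $a_{\min}$ and $b_{\min}$. The $(a,b)$-SK iterates of $\mathbf M$ satisfy*
$$
\sum_{k=1}^\infty\Big(\|\mathbf L^{k+1}-\mathbf L^k\|+\|\mathbf T^{k+1}-\mathbf T^k\|\Big)\le\frac{2}{a_{\min}b_{\min}}.
$$
*They converge to a pair $(\mathbf L,\mathbf T)$ in which $\mathbf T$ is the column rescaling of $\mathbf L$ and $\mathbf L$ is the row rescaling of $\mathbf T$.*

The proof inserts weights into Section 3 and is written out in the Supplemental Material. The theorem needs no compatibility between the marginals and the zeros of $\mathbf M$. It also gives convergence for positive marginals with any totals, because multiplying $a$ (or $b$) by a constant only multiplies each $\mathbf L^k$ (or $\mathbf T^k$) by that constant.

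## 5 Connections to other work

**Patterns and diagonal equivalence.** Wang et al. (2019) adapt the method of Pretzel (1980). They establish a block form for stable pairs and construct by induction a stable pair supported within $\mathbf M$. They then compare subsequential limits through their patterns, marginals and diagonal equivalence. Our proof uses none of these steps. This independence matters, because their Lemma A.1 does not hold as stated (see Example A.1 below). Their main theorem is nonetheless correct.

**Relative entropy.** The shortest earlier proofs known to us treat SK iteration as alternating minimization of Kullback–Leibler divergence. The method is due to Csiszár and Tusnády (1984). It was applied to this problem by Gietl and Reffel (2013) and is also presented by Hayashi, Hirai and Sakabe (2022). Baradat and Ventre (2024) give another proof based on entropy.

The alternating minimization argument has three stages. It derives inequalities comparing the iterates with an arbitrary competing pair. It then extracts a subsequential limit and shows that this limit is a minimizer. Finally, it shows that the divergence between that minimizer and the iterates decreases to zero. Proposition 6 replaces all three stages by one inequality between consecutive iterates, with no auxiliary optimization problem, subsequence or logarithm. The entropy method also characterizes the limit variationally, which we do not attempt. Our method gives the length bound (4), of which we know no earlier statement.

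**Products of stochastic matrices.** The work closest to ours in technique is that of Brossard and Leuridan (2018). Their Theorem 8 concerns products of doubly stochastic matrices $S$ with diagonal entries at least $\gamma>0$. They prove it by telescoping the inequality $\gamma\|Sx-x\|_1\le D(x)-D(Sx)$. The name *dispersion*, and its use to bound the length of a trajectory, come from that paper.

In their treatment of proportional fitting, a more general theorem on matrix products first gives convergence of the marginals. Marginals do not determine a matrix, so convergence of the matrices requires further argument. The new point in Proposition 6 is that the decrease in dispersion controls every entry of the matrix, which makes that second stage unnecessary.

**The $L_1$ error.** Pukelsheim (2012) also works with absolute values, tracking the $L_1$ distance between the current marginals and their targets. That analysis characterizes when the iteration has a single limit. It leaves convergence of alternate iterates in the general case as a conjecture.

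## 6 Conclusion

Each revision of the teacher's or the learner's beliefs lowers the dispersion of the marginals by at least a fixed multiple of its size. Since dispersion is non-negative, cooperative inference converges for every finite model and all positive priors. A remaining question is the optimal dependence of the total length on $u$ and $v$.

## A Supplemental Material

**Proof of Theorem 10.** Define the relative marginals $c^k_j=\frac1{b_j}\sum_il^k_{ij}$ and $r^k_i=\frac1{a_i}\sum_jt^k_{ij}$, so that (1) still holds. Put
$$
D_a(r)=\sum_{i,p}a_ia_p|r_i-r_p|,\qquad D_b(c)=\sum_{j,q}b_jb_q|c_j-c_q|.
$$
Fix $k$, omit it from the notation, and write $l'_{ij}=l^{k+1}_{ij}$. In place of (2) we have
$$
\sum_jt_{ij}c_j=a_i,\qquad\sum_jt_{ij}=a_ir_i,\qquad\sum_it_{ij}=b_j.
$$
With $e_{ij}=r_ic_j-1$, these give
$$
a_ie_{ij}=\sum_qt_{iq}(c_j-c_q),\qquad a_p(r_i-r_p)=\sum_jt_{pj}e_{ij}.
$$
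Apply the triangle inequality to both. Multiply the first by $b_j$ and sum over $i,j$. Multiply the second by $a_i$ and sum over pairs with $p\neq i$. This yields
$$
\sum_{i,j}a_ib_j|e_{ij}|\le D_b(c),\qquad D_a(r)\le\sum_{i,j}a_i(b_j-t_{ij})|e_{ij}|.
$$
Since $\sum_jb_jc_j=1$, every $c_j$ is at most $1/b_{\min}$. Hence $a_i=\sum_jt_{ij}c_j\le a_ir_i/b_{\min}$, that is, $r_i\ge b_{\min}$. Therefore
$$
D_b(c^k)-D_a(r^k)\ \ge\ \sum_{i,j}a_ir_i|l_{ij}-l'_{ij}|\ \ge\ a_{\min}b_{\min}\|\mathbf L^{k+1}-\mathbf L^k\|.
$$
Exchanging the roles of rows and columns gives
$$
D_a(r^k)-D_b(c^{k+1})\ge a_{\min}b_{\min}\|\mathbf T^{k+1}-\mathbf T^k\|.
$$
Sum over $k$ and use $D_b(c^1)\le\sum_{j,q}b_jb_q(c^1_j+c^1_q)=2$. This proves the bound, and with it convergence.

The limits $\mathbf L$ and $\mathbf T$ have row sums $a$ and column sums $b$, respectively. By (1), they satisfy $l_{ij}=t_{ij}c_j$ and $t_{ij}=l_{ij}r_i$, where $c$ and $r$ are now their own relative marginals. So they have the same zero entries and no zero rows or columns, and each is the required rescaling of the other. $\Box$

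**Example A.1.** Lemma A.1 of Wang et al. (2019) asserts the following: if $(P,Q)$ is stable and $P$ vanishes wherever $\mathbf M$ does, then every limit of $\mathbf L^k$ is positive wherever $P$ is. Take
$$
\mathbf M=\begin{pmatrix}1&1&1&0\\0&0&1&1\end{pmatrix},\quad
P=\begin{pmatrix}\frac13&\frac13&\frac13&0\\0&0&0&1\end{pmatrix},\quad
Q=\begin{pmatrix}1&1&1&0\\0&0&0&1\end{pmatrix}.
$$
The pair $(P,Q)$ satisfies the hypothesis. SK iteration on $\mathbf M$ gives
$$
\mathbf T^k=\begin{pmatrix}1&1&x_k&0\\0&0&1-x_k&1\end{pmatrix},\qquad x_1=\frac25,\qquad
\frac{x_{k+1}}{1-x_{k+1}}=\frac{x_k}{1-x_k}\cdot\frac{2-x_k}{2+x_k}.
$$
The sequence $x_k$ decreases, and the only fixed point of the recursion in $[0,\frac25]$ is $0$. Hence $l^{k+1}_{13}=x_k/(2+x_k)\to0$, although $p_{13}=\frac13$.
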